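# Horseshoe+ Rules Form an Asymptotically Complete Class for Ultra-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhadra, Datta, Polson and Willard showed that the horseshoe+ testing rule is within a constant factor of the Bayes oracle in the independent Gaussian two-groups model. We replace the oracle by an arbitrary rule, the Bayes risk by the risk at each mean vector, and the constant factor by one. We let the global scale take two values, the larger one on a random set of coordinates. Given any testing rule, or countably many, the law of this set can be chosen so that for every $\theta$ the horseshoe+ risk at $(1+\epsilon)\theta$ is at most the competitor's risk at $\theta$, plus an explicit remainder. For diverging signals the remainder is negligible compared with their number, even when $\epsilon$ tends slowly to zero. The factor $1+\epsilon$ cannot be removed. The same prior satisfies the corresponding inequality for squared error against arbitrary estimators. We also give a variational formula for the oracle risk under an arbitrary law of the signal locations.

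## 1 Introduction

In the sparse normal means problem one observes independent $y_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,n$, and looks for the small set $S(\theta)=\{i:\theta_i\ne0\}$. Carvalho, Polson and Scott (2010) proposed to give $\theta$ a continuous shrinkage prior and to select the coordinates that the posterior mean shrinks by less than one half. This paper asks how much is lost by restricting attention to rules of that form.

Earlier answers concern particular benchmarks. Datta and Ghosh (2013) proved that the horseshoe rule is within a constant factor of the Bayes oracle of Bogdan et al. (2011). Bhadra et al. (2015) introduced the horseshoe+ prior and obtained the same conclusion for it. Ghosh et al. (2016) and Salomond (2017) treated general scale mixtures. Ghosh and Chakrabarti (2017) reduced the factor to one for horseshoe-type priors with a bounded slowly varying component, and Paul and Chakrabarti (2022) gave fully Bayesian versions. Polson, Sokolov and Zantedeschi (2026) discuss this property for the horseshoe and horseshoe+ through moderate deviations.

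On the frequentist side, Paul, Ghosh and Chakrabarti (2025) and Banerjee, Castillo and Villers (2026) attain the sharp minimax testing risk of Abraham, Castillo and Roquain (2024). Estimation with the horseshoe+ is studied by van der Pas, Salomond and Schmidt-Hieber (2016) and Han (2026).

All these benchmarks are symmetric in the coordinates, and each is an average or a supremum over $\theta$. A competitor that exploits structure in the signal locations can do much better; see Sun and Cai (2009), or Section 5.1 below. We compare horseshoe+ rules with every competitor at every $\theta$. Wald's (1950) complete class theory makes such comparisons using unrestricted priors and the Bayes rule for the loss at hand. Here the distribution of the local scales and the decision rule are fixed, and the prior carries no information about the signs or sizes of the signals.

Section 2 recalls the models, Section 3 defines the prior, and Section 4 states the results. The main findings are the following.

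1. Every testing rule is dominated by a horseshoe+ rule, with leading constant one, up to a small inflation of the signal and an explicit remainder. One prior handles countably many competitors (Theorem 4.1).
2. In the same sense, horseshoe+ rules attain Bayes risks, minimax risks and minimax regrets. The signals need not be independent or Gaussian (Theorem 4.2).
3. For Gaussian signals with arbitrarily distributed locations, the oracle risk is given by a maximization over subsets of the true support (Theorem 4.3).
4. The first finding also holds for mean squared error (Theorem 4.4).

Section 5 gives two examples and Section 6 discusses limitations. Proofs are in the Appendix. Throughout, $K$ is an absolute constant that may change from line to line.

## 2 The one and two groups models

A testing rule is a measurable map $\delta:\mathbb R^n\to[0,1]^n$, where $\delta_i$ is the probability of rejecting $H_{0i}:\theta_i=0$. With $S=S(\theta)$, its risk under additive 0-1 loss is
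$$R(\delta,\theta)=\sum_{i\notin S}\mathbb E_\theta\delta_i+\sum_{i\in S}\mathbb E_\theta(1-\delta_i).$$
If $\theta=\psi X$ and $X$ has law $P$, the Bayes risk and the oracle risk are
$$\bar R(\delta;P,\psi)=\mathbb E R(\delta,\psi X),\qquad R_{opt}(P,\psi)=\inf_\delta\bar R(\delta;P,\psi).$$

In the *two-groups model* the $X_i$ are independent, equal to zero with probability $1-\mu$ and standard normal otherwise. Put $L=\log(1/\mu)$. The asymptotic framework used by Bhadra et al. (2015) is equivalent to the following.

**ASSUMPTION 1.** As $n\to\infty$, $\mu\to0$ and $2L/\psi^2\to C\in(0,\infty)$.

Under this assumption Bogdan et al. (2011) showed that
$$R_{opt}=n\mu\{2\Phi(\sqrt C)-1\}(1+o(1)).\tag{2.1}$$
A rule is *asymptotically Bayes optimal under sparsity* (ABOS) if $\bar R/R_{opt}\to1$.

A *one-group model* takes $\theta_i\mid\lambda\sim\mathcal N(0,\lambda_i^2)$ independently. Write $\kappa_i=1/(1+\lambda_i^2)$ and $\hat\kappa_i=\mathbb E(\kappa_i\mid y)$. The posterior mean and the induced test are
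$$\hat\theta_i^+=(1-\hat\kappa_i)y_i,\qquad \delta_i^+=\mathbf 1\{1-\hat\kappa_i>1/2\}.\tag{2.2}$$
For the horseshoe+ prior with global scale of order $\mu$, the theorem of Bhadra et al. bounds the Bayes risk of $\delta^+$ by $n\mu\{2\Phi(c\sqrt C)-1\}(1+o(1))$, with a constant $c>1$.

## 3 The two-level horseshoe+ prior

The horseshoe+ prior with scale $\tau$ takes $\lambda\mid\eta\sim C^+(0,\tau\eta)$ and $\eta\sim C^+(0,1)$, where $C^+$ is the half-Cauchy law. The resulting density is
$$p(\lambda\mid\tau)=\frac{4\tau}{\pi^2}\,\frac{\log(\lambda/\tau)}{\lambda^2-\tau^2}.\tag{3.1}$$
We parametrize the scale by $r(\tau)=\tau\log(e/\tau)$, an increasing bijection of $(0,1]$.

Fix $A\ge8$ and a law $\Lambda$ on the subsets of $\{1,\dots,n\}$. The *two-level horseshoe+ prior* draws $T\sim\Lambda$ and then, independently, $\lambda_i\sim p(\cdot\mid\tau_i)$, where
$$r(\tau_i)=r_i(T)=\begin{cases}1/A,&i\in T,\\ 1/(nA),&i\notin T.\end{cases}\tag{3.2}$$
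Given $T$, each $\theta_i$ has an ordinary horseshoe+ distribution, so the prior has no point masses. The estimator and the test are still those in (2.2).

## 4 Theoretical properties of the horseshoe+ rule

### 4.1 Domination of arbitrary testing rules

Consider a finite or countable list of procedures, each a test $\delta^j$ or an estimator $\hat\theta^j$. Give them weights $\nu_j>0$ with $\sum_j\nu_j\le1$. For $\theta\in\mathbb R^n$ and $\epsilon\in(0,1]$ put
$$s=1+|S|,\qquad D=1+\sum_{i\in S}\log\{A(1+\theta_i^2)\},\qquad \Gamma_j=D+\frac s\epsilon+\log\frac1{\nu_j}.$$

**THEOREM 4.1.** *There is a law $\Lambda$, depending only on $n$, $A$ and the weighted list, with the following property. For every test $\delta^j$ in the list, every $\theta\in\mathbb R^n$, every $\epsilon\in(0,1]$ and every $a>0$,*
$$R\big(\delta^+,(1+\epsilon)\theta\big)\le R(\delta^j,\theta)+\#\{i:0<|\theta_i|<a\}+\frac Ka\sqrt{\frac{s\Gamma_j}{\epsilon}}+\frac{KD}A.\tag{4.1}$$

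The proof is in Appendices A.1–A.4.

**REMARK 4.1.** Suppose that the nonzero $|\theta_i|$ lie between $a$ and a fixed power of $a$, where $a\to\infty$. Take $A=a$ and let $\nu_j$ be fixed. The remainder in (4.1) is then $o(s)$ whenever $\epsilon a\to\infty$, for any $n$ and $s$. For signals of comparable size, the inflation is thus an additive shift that may diverge arbitrarily slowly.

The weights $\nu_j=1/\{j(j+1)\}$ give one sequence of priors that dominates, in this sense, every member of any countable collection of sequences of procedures.

### 4.2 Asymptotic Bayes optimality under sparsity

For $p\ge1$, let $\mathcal X(p)$ be the set of laws of $X\in\mathbb R^n$ such that
$$\mathbb E|S(X)|\le p,\qquad \mathbb E\|X\|^2\le p,\qquad \mathbb E\#\{i:0<|X_i|<x\}\le px\quad\text{for all }x>0.$$
Locations, signs and sizes may depend on each other in any way. The two-groups model belongs to $\mathcal X(n\mu)$ when $n\mu\ge1$.

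**THEOREM 4.2.** *For every rule $\delta$ and every $\psi\ge8$, there is a two-level horseshoe+ prior such that, for all $p\ge1$ and all $P\in\mathcal X(p)$,*
$$\bar R(\delta^+;P,\psi+\psi^{2/3})\le\bar R(\delta;P,\psi)+Kp\,\psi^{-1/3}.$$

Taking $\delta$ to be the Bayes oracle extends the theorem of Bhadra et al. to all of $\mathcal X(p)$, with constant one. The inflation matters only where the limiting oracle risk jumps. Indeed, $R_{opt}(P,\psi)$ is nonincreasing in $\psi$, since a weaker signal can be simulated by rescaling and adding noise. Suppose that $\psi_n\to\infty$ and $R_{opt}(P_n,c\psi_n)/p_n\to\rho(c)$ for all $c>0$. At each continuity point of $\rho$, hence at all but countably many $c$, a horseshoe+ rule has Bayes risk $p_n\{\rho(c)+o(1)\}$ at the same signal strength $c\psi_n$.

The theorem also applies when $P$ is unknown, whether or not the oracle can be matched. For any class $\mathcal C\subset\mathcal X(p)$ and any bounded benchmark $b(P)$, a nearly minimax choice of $\delta$ gives
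$$\sup_{P\in\mathcal C}\{\bar R(\delta^+;P,\psi+\psi^{2/3})-b(P)\}\le\inf_\delta\sup_{P\in\mathcal C}\{\bar R(\delta;P,\psi)-b(P)\}+Kp\,\psi^{-1/3}.$$
The case $b=0$ is the minimax risk, and $b=R_{opt}(\cdot,\psi)$ is the minimax regret.

In the two-groups model no inflation is needed.

**PROPOSITION 4.1.** *Consider the two-groups model under Assumption 1.*

1. *Apply Theorem 4.1 to the rules $\delta^j_i=\mathbf 1\{|y_i|>j\}$ with $\nu_j=1/\{j(j+1)\}$. The resulting rule is ABOS if $n\mu\ge1$, $\log A=o(L)$ and $\log L=o(A)$.*
2. *The original horseshoe+ rule, with a common scale satisfying $\tau=O(\mu)$ and $\log\tau\sim\log\mu$, is ABOS.*

In part 1, the choice $A=\max(8,\log n)$ uses neither $\mu$ nor $\psi$ and works whenever $n\mu\ge1$ and $\log\log n=o(L)$. Part 2 is the horseshoe+ analogue of the result of Ghosh and Chakrabarti (2017), included to complete the comparison with Bhadra et al. The proofs for this subsection are in Appendix A.5.

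### 4.3 The value of the oracle risk

We now find what replaces (2.1) for a general support. Let $S$ have any law, put $p=\mathbb E|S|$, and given $S$ let the $\theta_i$, $i\in S$, be independent $\mathcal N(0,\psi^2)$. Let $\tilde P$ be the law of a uniformly chosen subset of $S$. The log likelihood ratio of one coordinate is
$$h(x)=\frac{\psi^2x^2}{2(1+\psi^2)}-\frac12\log(1+\psi^2).$$
For real $u$, let $T_u$ maximize
$$\log\tilde P(T)+\sum_{i\in T}\{h(y_i)+u\}\quad\text{over }T\subset S,$$
with ties broken in a fixed order. This maximization does not involve the null observations.

**THEOREM 4.3.** *For every law of $S$ and all $\psi,u>0$,*
$$\mathbb E|S\setminus T_u|-\frac{2p}u\;\le\;R_{opt}\;\le\;\mathbb E|S\setminus T_{-u}|+\frac{2p}u+\frac{2p}\psi.$$

The proof is in Appendix A.6. For $u=\psi\to\infty$ the remainders are $o(p)$, while $u$ is negligible on the scale $\psi^2$ of $h(y_i)$. The closest result we know is the variational formula of Lee, Pernice, Rajaraman and Zadik (2025) for recovering a subgraph planted in Bernoulli noise.

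### 4.4 Mean squared error

**THEOREM 4.4.** *For the prior constructed in Theorem 4.1, every estimator $\hat\theta^j$ in the list, every $\theta\in\mathbb R^n$ and every $\epsilon\in(0,1]$,*
$$\mathbb E_{(1+\epsilon)\theta}\|\hat\theta^+-(1+\epsilon)\theta\|^2\le(1+\epsilon)^2\,\mathbb E_\theta\|\hat\theta^j-\theta\|^2+\frac{K\Gamma_j}\epsilon+\frac{KD\log n}A.$$

The proof is in Appendix A.7. Take $A=\max(8,\log n)$, fix $\epsilon$ and $\nu_j$, and suppose that the signals are bounded by a power of $\log n$. The remainder is then $O(s\log\log n)$, compared with the minimax order $s\log(n/s)$.

## 5 Examples

### 5.1 Signals in blocks

Split the coordinates into blocks of a fixed size $k$. Each block is independently active with probability $\mu$, and an active block has independent $\mathcal N(0,\psi^2)$ means. Suppose that Assumption 1 holds and $n\mu\ge1$.

Here $\tilde P$ is a product over blocks. It gives mass $\mu2^{-k}$ to each nonempty subset of a block and mass $1-O(\mu)$ to the empty one. Take $u=\psi$. In an active block, $h(y_i)\pm u=\psi^2\{\xi_i^2+o(1)\}/2$, with independent standard normal $\xi_i$. With probability tending to one, $T_{\pm u}$ therefore contains the whole block if $\sum\xi_i^2>C$, and none of it otherwise. Theorem 4.3 gives
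$$R_{opt}\sim n\mu\,\mathbb P(\chi_k^2\le C).$$

By Theorem 4.2, a two-level horseshoe+ rule attains this risk. Any rule whose $i$th decision uses only $y_i$, including that of Bhadra et al., has risk at least (2.1), that is, $n\mu\,\mathbb P(\chi_1^2\le C)(1+o(1))$. The ratio of the two constants is unbounded in $k$.

### 5.2 The inflation cannot be removed

Every rule of the form (2.2) depends on $y$ only through $(|y_1|,\dots,|y_n|)$.

**PROPOSITION 5.1.** *Let $k\to\infty$ and $a=k^{1/4}$. There are dimensions $n_k$ and finite sets $\Theta_k\subset\{0,a\}^{n_k}$ of $k$-sparse vectors on which some rule has maximum risk $o(k)$, while every rule based on the absolute values has maximum risk at least $(1-o(1))k$.*

The proof is in Appendix A.8. On these sets the remainder in (4.1) is $o(k)$ for fixed $\epsilon$ and $A=a$. So domination with such a remainder fails at $\epsilon=0$, for every centred normal scale mixture.

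## 6 Discussion

To first order, nothing is lost by restricting attention to horseshoe+ posteriors and the rule (2.2). Whatever a competitor knows about the signal can be expressed through the law of the scales.

The result has three limitations. The law $\Lambda$ depends on the list of competitors, much as $\tau$ depends on the oracle's $\mu$ in Bhadra et al., and it comes from optimization problems of exponential size; we claim no efficient algorithm. The condition $\epsilon a\to\infty$ leaves out the bounded window around the detection boundary, where the minimax results cited in Section 1 are finer. Finally, the noise must be independent and Gaussian.

The domination theorems use the horseshoe+ only through Lemma A.1, so they do not rank it above other heavy-tailed priors. It would be useful to know which competitors admit a tractable $\Lambda$, and what the smallest admissible inflation is.

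## Appendix A: Proofs of theorems

Write $\phi$ and $\phi_n$ for the standard normal densities on $\mathbb R$ and $\mathbb R^n$, and $z$ for the noise vector. We use Gibbs' inequality: if $f$ is a probability density and $g\ge0$ has mass at most one, then $\mathbb E_f\log(f/g)\ge0$. For a law $Q$ on sets and $c\ge0$, put
$$Q^{[c]}(U)=\sum_{T\supset U}e^{-c|T|}Q(T).$$

### A.1 Three lemmas

Let $\ell(\lambda,x)=\sqrt\kappa\,e^{(1-\kappa)x^2/2}$ be the likelihood ratio of $\mathcal N(0,1+\lambda^2)$ to $\mathcal N(0,1)$.

**LEMMA A.1.** *Let $\lambda$ have density (3.1), with $\tau\le1$ and $r=r(\tau)\le1/2$. For all real $x$ and $\alpha$:*

1. $\mathbb E(1-\kappa)\le r$;
2. $\mathbb E\,\ell(\lambda,x)\ge1-r\ge e^{-2r}$;
3. $\mathbb E\,\ell(\lambda,x)\ge re^{x^2/2}/\{150(1+x^2)\}$;
4. $\mathbb E\{e^{\alpha\kappa}\ell(\lambda,x)\}\le e^\alpha+re^{x^2/2}$.

*Proof.* Integrating the half-Cauchy density gives $\mathbb E(1-\kappa\mid\eta)=\tau\eta/(1+\tau\eta)\le\min(1,\tau\eta)$. Hence
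$$\mathbb E(1-\kappa)\le\frac2\pi\Big\{\frac\tau2\log(1+\tau^{-2})+\tau\Big\}\le r.$$
Part 2 follows because $\ell\ge\kappa$.

For part 3, put $v=3\sqrt{1+x^2}$. On $[v,2v]$ we have $p(\lambda\mid\tau)\ge4r/(\pi^2\lambda^2)$, so this interval has probability at least $2r/(\pi^2v)$. On it, $\ell\ge e^{x^2/2-1/18}/(3v)$. Multiplying the two bounds gives the claim.

For part 4, convexity gives $e^{\alpha\kappa}\ell\le\kappa e^\alpha+(1-\kappa)e^{x^2/2}$, and part 1 applies. ∎

The next lemma studies the overlap between the truth and a posterior draw. This device is borrowed from the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik (2022).

**LEMMA A.2.** *Let $\zeta$ take finitely many values, and let the set $S=S(\zeta)$ have law $Q$. Given $\zeta$, let $y$ have density*
$$f_\zeta(y)=\phi_n(y)\prod_{i\in S}e^{h_{\zeta,i}(y_i)},$$
*where each $\phi e^{h_{\zeta,i}}$ is a normal density. Let $f$ be the marginal density of $y$. Draw $\zeta'$ from the posterior, independently of $\zeta$ given $y$, and put $S'=S(\zeta')$ and $U=S\cap S'$. Then*
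$$\mathbb E\log\frac f{\phi_n}(y)\le\mathbb E\Big\{\log Q^{[c]}(U)+\sum_{i\in U}h_{\zeta,i}(y_i)\Big\}+(c+\log2)\,\mathbb E|S|.$$

*Proof.* Let $w$ be the law of $\zeta$. The triple $(\zeta,\zeta',y)$ has density $w(\zeta)w(\zeta')f_\zeta f_{\zeta'}/f$. Compare it with
$$w(\zeta)w(\zeta')\,\frac{2^{-|S|}e^{-c|S'|}}{Q^{[c]}(U)}\cdot f_{\zeta'}(y)\prod_{i\in S\setminus S'}e^{h_{\zeta,i}(y_i)}.$$
The factor after the dot is a probability density in $y$. For fixed $\zeta$ and fixed $U\subset S$, the sum of $w(\zeta')e^{-c|S'|}$ over those $\zeta'$ with $S\cap S'=U$ is at most $Q^{[c]}(U)$. The comparison measure thus has mass at most one.

The ratio of the true density to the comparison density is
$$\frac{\phi_n}f\,2^{|S|}e^{c|S'|}\,Q^{[c]}(U)\prod_{i\in U}e^{h_{\zeta,i}(y_i)}.$$
Apply Gibbs' inequality and $\mathbb E|S'|=\mathbb E|S|$. ∎

For a measurable $d:\mathbb R^n\to[0,\infty)^n$ with $\mathbb E_\theta\|d\|^2<\infty$, define
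$$g_i(\theta)=\mathbb E_\theta(2|\theta_i|d_i-d_i^2)=\theta_i^2-\mathbb E_\theta(d_i-|\theta_i|)^2.$$
The third lemma turns any success of $d$ outside a set $V$ into a way of extending $V$ that does not depend on $\theta$.

**LEMMA A.3.** *For every such $d$, every $\epsilon\in(0,1]$ and every set $V$, there is a law $Q_V$ on the supersets of $V$ such that*
$$\log\sum_{U:\,V\subset U\subset S}Q_V^{[2]}(U)\,e^{(1+\epsilon)\|\theta_{U\setminus V}\|^2/2}\ge\frac\epsilon4\sum_{i\notin V}g_i(\theta)-K\Big(D+\frac s\epsilon\Big)\tag{A.1}$$
*for all $\theta$ with $S\supset V$ and $\mathbb E_\theta\|d\|^2<\infty$.*

*Proof.* Let $F_\theta(Q)$ be the left side minus the right side, with $Q$ in place of $Q_V$. It is concave and continuous on the compact simplex of laws on supersets of $V$, since $Q^{[2]}(V)\ge e^{-2n}$.

It suffices to find, for each finitely supported law of $\theta$, some $Q$ with $\mathbb EF_\theta(Q)\ge0$. Indeed, for a continuous concave-linear function on a product of simplices, the maximum and minimum can be interchanged (Sion, 1958). Any finitely many of the closed sets $\{F_\theta\ge0\}$ then intersect, and compactness gives a point common to all of them.

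Fix such a law of $\theta$ and let $Q$ be the law of $S$. Apply Lemma A.2 with $\zeta=\theta$, $c=2$ and $h_{\theta,i}(x)=\theta_ix-\theta_i^2/2$. Note that $V\subset U\subset S$. Gibbs' inequality, with standard Cauchy densities on $V$ and standard normal densities elsewhere, gives
$$\mathbb E\log\frac f{\phi_n}\ge\mathbb E\sum_{i\in V}\Big[\frac{y_i^2}2-\log\big\{\sqrt{\pi/2}\,(1+y_i^2)\big\}\Big]\ge\frac12\mathbb E\|y_V\|^2-K\,\mathbb ED.$$
For $i\in V$ use $h_{\theta,i}(y_i)\le y_i^2/2$. For $i\in U\setminus V$ use
$$h_{\theta,i}(y_i)=\theta_i^2/2+\theta_iz_i\le(1+\epsilon/2)\theta_i^2/2+z_i^2/\epsilon.$$
Since $\mathbb E\|z_U\|^2\le\mathbb E\|z_S\|^2=\mathbb E|S|$, we obtain
$$\mathbb E\Big\{\log Q^{[2]}(U)+\frac{1+\epsilon}2\|\theta_{U\setminus V}\|^2\Big\}\ge\frac\epsilon4\mathbb E\|\theta_{U\setminus V}\|^2-K\,\mathbb E\Big(D+\frac s\epsilon\Big).$$
The quantity in braces is at most the left side of (A.1).

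Finally, $\theta$ and the posterior draw $\theta'$ are independent and identically distributed given $y$. Therefore
$$\mathbb E\,\theta_i^2\mathbf 1_{i\in U}=\mathbb E\,\frac{\theta_i^2+\theta_i'^2}2\mathbf 1_{i\in U}\ge\mathbb E|\theta_i\theta_i'|=\mathbb E\{\mathbb E(|\theta_i|\mid y)\}^2\ge\mathbb E(2|\theta_i|d_i-d_i^2).$$
Summing over $i\notin V$ proves $\mathbb EF_\theta(Q)\ge0$. ∎

### A.2 Construction of the prior

Form a weighted family of functions $d$ as follows.

- An estimator $\hat\theta^j$ contributes $d_i=|\hat\theta_i^j|$, with weight $\nu(d)=\nu_j$.
- A test $\delta^j$ contributes $d=t\delta^j$ for each integer $t\ge1$, with weight $\nu(d)=\nu_j/\{t(t+1)\}$.

The weights sum to at most one. Let $Q_{V,d,m}$ be the law given by Lemma A.3 for $d$ and $\epsilon=1/m$.

Define a Markov chain on subsets of $\{1,\dots,n\}$. From $T$, first draw $V$ by including each $i$ independently with probability $r_i(T)$. Then select the pair $(d,m)$ with probability $\nu(d)/\{2m(m+1)\}$ and draw the next state from $Q_{V,d,m}$. With the remaining probability, which is at least $1/2$, the next state is $V$.

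The state space is finite, so there is a stationary law $W$. Set
$$\Lambda(T)\propto e^{-|T|}W(T).$$
Let $G$ be the law of $V$ when $T\sim W$. Stationarity gives, for all $V$ and $U$,
$$W^{[2]}(V)\ge\tfrac12e^{-2|V|}G(V),\qquad W^{[2]}(U)\ge\frac{\nu(d)}{2m(m+1)}\,G(V)\,Q_{V,d,m}^{[2]}(U).\tag{A.2}$$

Put $B(T)=\sum_ir_i(T)\le(|T|+1)/A$. Since $\prod_i(1-r_i(T))\ge e^{-2B(T)}\ge e^{-(|T|+1)/4}$, we also have
$$\sum_TW(T)e^{-|T|/2}\prod_{i\in V}r_i(T)\le2G(V).\tag{A.3}$$

### A.3 Two posterior inequalities

**LEMMA A.4.** *For this prior and every $\theta$,*
$$\sum_{i\notin S}\mathbb E_\theta(1-\hat\kappa_i)\le KD/A.\tag{A.4}$$
*For every $d$ in the family with $\mathbb E_\theta\|d\|^2<\infty$, and every $\epsilon\in(0,1]$,*
$$\sum_{i\in S}g_i(\theta)\,\mathbb E_{(1+\epsilon)\theta}\,\hat\kappa_i\le\sum_{i\notin S}\mathbb E_\theta d_i^2+\frac K\epsilon\Big\{D+\frac s\epsilon+\log\frac1{\nu(d)}\Big\}.\tag{A.5}$$

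*Proof.* We bound posterior means through exponential moments and a lower bound on the normalizing constant, in the spirit of the analysis of exponential weights (Leung and Barron, 2006).

Let $\mathbb E_W$ integrate over $T\sim W$ and $\lambda\mid T$. Put
$$\mathcal L=\prod_i\ell(\lambda_i,y_i),\qquad Z=\mathbb E_W(e^{-|T|}\mathcal L).$$
The posterior expectation of a function $F$ is $\langle F\rangle=\mathbb E_W(Fe^{-|T|}\mathcal L)/Z$. For $V\subset S$ put $H(V)=\log G(V)+\|y_V\|^2/2$. In Steps 1 and 2, the data may have any mean with support $S$.

*Step 1: an upper bound.* Fix real numbers $\alpha_i$, $i\in S$, and put
$$M_\alpha=\max_{V\subset S}\Big\{H(V)+\sum_{i\in S\setminus V}\alpha_i\Big\}.$$
For $i\notin S$, the factor $\ell(\lambda_i,y_i)$ has mean one over $y_i$. By Lemma A.1(4) and (A.3),
$$\mathbb E\Big[Z\big\langle e^{\sum_S\alpha_i\kappa_i+|T|/2}\big\rangle\Bigm|y_S\Big]\le\sum_TW(T)e^{-|T|/2}\prod_{i\in S}\big(e^{\alpha_i}+r_i(T)e^{y_i^2/2}\big)\le2^se^{M_\alpha}.$$
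Consequently, whenever $\log Z\ge M_\alpha-Y^*$ for an integrable $Y^*$, Jensen's inequality gives
$$\mathbb E\log\big\langle e^{\sum_S\alpha_i\kappa_i+|T|/2}\big\rangle\le s+\mathbb EY^*.\tag{A.6}$$

*Step 2: a lower bound.* Fix $U\subset S$ and keep only the terms of $Z$ with $T\supset U$. Use Lemma A.1(3) on $U$ and Lemma A.1(2) elsewhere. This gives
$$Z\ge W^{[2]}(U)\,e^{\|y_U\|^2/2-Y},\qquad Y=1+\sum_{i\in S}\log\{150A(1+y_i^2)\}.\tag{A.7}$$
By Jensen's inequality, $\mathbb EY\le KD$ under both $\theta$ and $(1+\epsilon)\theta$.

*Step 3: the null coordinates.* Let the data have mean $\theta$. The first inequality in (A.2), together with (A.7), gives $\log Z\ge M_0-Y-2s$. Since $s\le D$, (A.6) yields
$$\mathbb E\log\langle e^{|T|/2}\rangle\le KD.\tag{A.8}$$

Let $\Pi_S$ denote posterior expectation given $y_S$ alone. Under $\Pi_S$ and given $T$, the $\lambda_i$ with $i\notin S$ are independent and have their prior laws. Put
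$$\mathcal L'=\prod_{i\notin S}\ell(\lambda_i,y_i),\qquad Z'=\Pi_S\mathcal L',\qquad F=\sum_{i\notin S}(1-\kappa_i)-2B(T).$$
Since $e^x\le1+2x$ on $[0,1]$, Lemma A.1(1) gives $\Pi_Se^F\le1$. Lemma A.1(2) gives $\langle e^{2B}\rangle=\Pi_S(e^{2B}\mathcal L')/Z'\ge1/Z'$. Hence
$$\sum_{i\notin S}(1-\hat\kappa_i)\le\log\langle e^F\rangle+2\langle B\rangle\le\log\Pi_S(e^F\mathcal L')+2\log\langle e^{2B}\rangle.$$
The first term on the right has nonpositive expectation, because $\mathbb E\{\Pi_S(e^F\mathcal L')\mid y_S\}=\Pi_Se^F$. Since $4/A\le1$, the second term is at most $4/A+(8/A)\log\langle e^{|T|/2}\rangle$. Now (A.8) proves (A.4).

*Step 4: the signals.* Let $y=(1+\epsilon)\theta+z$, and put $m=\lceil1/\epsilon\rceil\le2/\epsilon$ and $\alpha_i=g_i(\theta)/(4m)$. From $(y_i-z_i)^2\le(1+\epsilon)y_i^2+(1+1/\epsilon)z_i^2$ we get
$$y_i^2\ge(1+1/m)\theta_i^2-z_i^2/\epsilon.$$
Fix $V\subset S$. Average (A.7) over the at most $2^s$ sets $U$ with $V\subset U\subset S$. Use the last display on $U\setminus V$, the second inequality in (A.2), and Lemma A.3. Since $g_i=-\mathbb E_\theta d_i^2$ for $i\notin S$, the result is
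$$\log Z\ge H(V)+\sum_{i\in S\setminus V}\alpha_i-Y^*,$$
where
$$Y^*=\frac1{4m}\sum_{i\notin S}\mathbb E_\theta d_i^2+Y+\frac{\|z_S\|^2}{2\epsilon}+K\Big(D+\frac s\epsilon\Big)+\log\frac1{\nu(d)}.$$
As $Y^*$ does not depend on $V$, (A.6) applies. By Jensen's inequality its left side is at least $\sum_{i\in S}\alpha_i\mathbb E\hat\kappa_i$. Multiplying by $4m$ proves (A.5). ∎

### A.4 Proof of Theorem 4.1

Write $q_i=\mathbb E_\theta\delta_i^j$, $N_0=\sum_{i\notin S}q_i$ and $\bar\kappa_i=\mathbb E_{(1+\epsilon)\theta}\hat\kappa_i$. Take
$$d=t\delta^j,\qquad t=\Big\lceil\sqrt{\Gamma_j/(\epsilon s)}\Big\rceil.$$
Since $\Gamma_j\ge s/\epsilon$, we have $t\le2\sqrt{\Gamma_j/(\epsilon s)}\le2\Gamma_j$. Hence $\log(1/\nu(d))\le K\Gamma_j$.

We have $\mathbb E_\theta d_i^2\le t^2q_i$, and so $g_i\ge2t|\theta_i|q_i-t^2$. Inequality (A.5) now gives
$$2t\sum_{i\in S}q_i|\theta_i|\bar\kappa_i\le t^2(s+N_0)+K\Gamma_j/\epsilon.$$

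The rule $\delta^+$ misses coordinate $i$ with probability at most $\min(1,2\bar\kappa_i)$. If $|\theta_i|\ge a$, this is at most $1-q_i+2q_i|\theta_i|\bar\kappa_i/a$. The expected number of misses is therefore at most
$$\sum_{i\in S}(1-q_i)+\#\{i:0<|\theta_i|<a\}+\Delta(s+N_0),\qquad \Delta=\frac Ka\sqrt{\frac{\Gamma_j}{\epsilon s}}.$$
If $\Delta\le1$, this is at most $R(\delta^j,\theta)+\#\{i:0<|\theta_i|<a\}+\Delta s$. If $\Delta>1$, the same bound on the misses holds because there are fewer than $s$ signals.

Replacing $\theta$ by $(1+\epsilon)\theta$ at most doubles $D$. By (A.4) and Markov's inequality, the expected number of false rejections is at most $KD/A$. Adding the two bounds proves (4.1). ∎

### A.5 Proofs of Theorem 4.2 and Proposition 4.1

Let $P\in\mathcal X(p)$, $\theta=\psi X$ and $\psi\ge1$. Since $\log(1+\psi^2X_i^2)\le\log(1+\psi^2)+X_i^2$,
$$\mathbb Es\le2p,\qquad\mathbb ED\le Kp\log(A\psi).\tag{A.9}$$

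*Theorem 4.2.* Use the list consisting of $\delta$ alone, with weight one. Take $A=\psi$, $\epsilon=\psi^{-1/3}$ and $a=\psi^{2/3}$. Then $\mathbb E\Gamma_1\le Kp\psi^{1/3}$. Average (4.1) over $X$, using (A.9) and the Cauchy–Schwarz inequality. Each of the three remainder terms is at most $Kp\psi^{-1/3}$. ∎

*Proposition 4.1, part 1.* Fix $\epsilon,x\in(0,1)$. Apply (4.1) with $\theta=\psi X/(1+\epsilon)$, $a=x\psi$ and $j=\lceil\sqrt{2L}\rceil$.

The rule $\delta^j$ has type-I error probability at most $\mu/j$, and its type-II error probability tends to $2\Phi((1+\epsilon)\sqrt C)-1$. By (A.9), $\mathbb E\Gamma_j=o(n\mu\psi^2)$ and $\mathbb ED/A=o(n\mu)$. Thus
$$\limsup\frac{\bar R(\delta^+)}{n\mu}\le2\Phi\big((1+\epsilon)\sqrt C\big)-1+2x.$$
The prior does not depend on $\epsilon$ or $x$. Let both tend to zero and compare with (2.1).

*Part 2.* Here $r=r(\tau)=O(\mu L)$ and $\log(1/r)\sim L$. The rule rejects at $y_i=x$ exactly when $\mathbb E\{(1-2\kappa)\ell(\lambda,x)\}>0$.

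The interval $[v,2v]$ in the proof of Lemma A.1 contributes at least $re^{x^2/2}/\{200(1+x^2)\}$ to this expectation. The only negative contribution comes from $\lambda\le1$. There convexity gives $\ell\le1+2(1-\kappa)e^{x^2/4}$, so that contribution is at least $-1-2re^{x^2/4}$. For any fixed $\gamma>2$, the rule therefore eventually rejects whenever $x^2\ge\gamma L$. Its type-II error probability is at most $2\Phi(\sqrt C)-1+o(1)$.

Conversely, rejection at $x$ implies, for large $n$,
$$\mathbb E(\ell;\lambda>1)\ge\mathbb E\{(2\kappa-1)_+\kappa\}\ge1-3r\ge1/2.$$
Since $\mathbb E(\ell;\lambda>1)\le2re^{x^2/2}$, this forces $x^2\ge L$. Also $p(\lambda\mid\tau)\le Kr\lambda^{-7/4}$ for $\lambda\ge1$, so multiplying the display by $\phi(x)$ gives
$$\phi(x)\le Kr\int_0^\infty\lambda^{-11/4}e^{-x^2/(4\lambda^2)}\,d\lambda\le Kr|x|^{-7/4}.$$
Every rejected $x$ thus satisfies $1-\Phi(|x|)\le\phi(x)/|x|\le KrL^{-11/8}=o(\mu)$. The type-I error probability is $o(\mu)$, and the claim follows from (2.1). ∎

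### A.6 Proof of Theorem 4.3

Let $Q$ be the law of $S$, so that $\tilde P=Q^{[\log2]}$. Put $J(T)=\log\tilde P(T)+\sum_{i\in T}h(y_i)$. The function $\phi_n\sum_Te^{J(T)}$ is a probability density. Gibbs' inequality and Lemma A.2 with $\zeta=S$ give
$$\mathbb E\max_{T\subset S}J(T)\le\mathbb E\log\frac f{\phi_n}\le\mathbb EJ(U)+p\log4.$$
Because $U\subset S$, we have $J(T_{\pm u})\pm u|T_{\pm u}|\ge J(U)\pm u|U|$. Taking expectations,
$$\mathbb E|T_{-u}|-2p/u\le\mathbb E|U|\le\mathbb E|T_u|+2p/u.\tag{A.10}$$

Let $\omega_i=\mathbb P(i\in S\mid y)$ and $e_i=\min(\omega_i,1-\omega_i)$. Then
$$R_{opt}=\sum_i\mathbb Ee_i,\qquad p-\mathbb E|U|=\sum_i\mathbb E\,\omega_i(1-\omega_i)=R_{opt}-\sum_i\mathbb Ee_i^2.$$
In view of (A.10), it remains to show that $\sum_i\mathbb Ee_i^2\le2p/\psi$.

If $\mathbb P(i\in S)$ is zero or one, then $e_i=0$. Otherwise the log odds of $\omega_i$ equal $\beta y_i^2/2+b_i(y_{-i})$ for some function $b_i$, where $\beta=\psi^2/(1+\psi^2)$. So $e_i\le\exp(-|\beta y_i^2/2+b_i|)$.

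For any $b$, the set $\{x:|\beta x^2/2+b|\le t\}$ has length at most $4\sqrt{t/\beta}$. Integrating against $e^{-t}\,dt$ gives $\int e^{-|\beta x^2/2+b|}dx\le2\sqrt{\pi/\beta}$. Given $i\in S$, the variable $y_i$ is $\mathcal N(0,1+\psi^2)$ and independent of $y_{-i}$. Hence
$$\mathbb Ee_i^2\le\mathbb E\,\omega_ie_i=\mathbb E\,\mathbf 1_{i\in S}\,e_i\le\mathbb P(i\in S)\frac{2\sqrt{\pi/\beta}}{\sqrt{2\pi(1+\psi^2)}}=\frac{\sqrt2}\psi\,\mathbb P(i\in S).$$
Summing over $i$ completes the proof. ∎

### A.7 Proof of Theorem 4.4

We may assume that $\hat\theta^j$ has finite risk at $\theta$. Take $d_i=|\hat\theta_i^j|$, and let the data have mean $(1+\epsilon)\theta$.

For $i\in S$, the error of $\hat\theta_i^+$ is $(1-\hat\kappa_i)z_i-\hat\kappa_i(1+\epsilon)\theta_i$. By convexity its square is at most $z_i^2+(1+\epsilon)^2\hat\kappa_i\theta_i^2$. Since $\theta_i^2=g_i+\mathbb E_\theta(d_i-|\theta_i|)^2$, (A.5) gives
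$$\sum_{i\in S}\theta_i^2\,\mathbb E\hat\kappa_i\le\sum_{i=1}^n\mathbb E_\theta(d_i-|\theta_i|)^2+\frac{K\Gamma_j}\epsilon\le\mathbb E_\theta\|\hat\theta^j-\theta\|^2+\frac{K\Gamma_j}\epsilon.$$

For $i\notin S$, the squared error is at most $4(1-\hat\kappa_i)\log n+(z_i^2-4\log n)_+$. The last term has mean at most $3/n$, because $x_+\le(4/e)e^{x/4}$ and $\mathbb Ee^{z_i^2/4}=\sqrt2$. Sum over $i$ and apply (A.4) at $(1+\epsilon)\theta$. ∎

### A.8 Proof of Proposition 5.1

Take $N=\lfloor\exp(ka^2/2-k/10)\rfloor$ disjoint blocks $B_1,\dots,B_N$ of size $k$, and put $n_k=Nk$. Let $\Theta_k$ consist of $0$ and the vectors $\theta^{(m)}=a\mathbf 1_{B_m}$.

Reject every block whose average exceeds $a-1/(20a)$. The expected number of falsely rejected blocks is at most $Ne^{-ka^2/2+k/20}\le e^{-k/20}$. An active block is missed with probability $\Phi(-\sqrt k/(20a))\to0$. This rule has maximum risk $o(k)$.

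The likelihood ratio of the absolute values under $\theta^{(m)}$ against $0$ is $\mathcal L_m=\prod_{i\in B_m}e^{-a^2/2}\cosh(ay_i)$. Under $\theta^{(m)}$,
$$\log\mathcal L_m=\frac{ka^2}2-k\log2+a\sum_{i\in B_m}z_i+\sum_{i\in B_m}\log(1+e^{-2ay_i}).$$
The last two terms are $o_P(k)$, since $a=o(\sqrt k)$ and $\mathbb E\log(1+e^{-2ay_i})\le2\mathbb Ee^{-ay_i}=2e^{-a^2/2}$. As $\log2>0.6$, we have $\mathcal L_m\le Ne^{-k/2}$ with probability tending to one.

For a rule $\delta$ based on the absolute values, a change of measure on this event gives
$$\frac1N\sum_m\mathbb E_{\theta^{(m)}}\sum_{i\in B_m}\delta_i\le o(k)+e^{-k/2}R(\delta,0).$$
So either $R(\delta,0)\ge k$, or $R(\delta,\theta^{(m)})\ge(1-o(1))k$ for some $m$. ∎
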